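# Counterexamples and corrected consistency results for automatic structure recovery in additive models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Wu & Stefanski (2015) classify the components of an additive model by polynomial degree, minimizing a backfitted residual sum of squares subject to a fixed sum of inverse bandwidths. We show that their consistency theorem is false as stated. We then give a self-contained proof of three replacements. They hold at the original tuning rates, for identifiable models with interval supports and conditionally centred errors, and for nonnegative kernels that are positive at zero. First, with probability tending to one, the original procedure underestimates no degree. Second, it recovers the structure exactly if the predictors are pairwise independent and the sum of inverse bandwidths is tuned by a penalized criterion. Third, exact recovery holds for dependent predictors if that sum is only bounded above and the number of nonzero inverse bandwidths is penalized. The proof rests on one second-moment bound and a contraction argument.

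**Keywords:** Backfitting; Counterexample; Inverse bandwidth; Local polynomial; Profiling; Variable selection.

## 1. Introduction

An additive model is easier to interpret when one knows which components vanish and which are polynomials of low degree. Zhang et al. (2011) and Huang et al. (2012) separate linear from nonlinear components. Wu & Stefanski (2015) treat all degrees up to a given $M$, using the idea of Stefanski et al. (2014) that constraining a sum of inverse bandwidths produces sparsity. Manage et al. (2026) prove selection consistency for adaptively penalized inverse bandwidths, but for a multivariate kernel estimator without backfitting.

Backfitting with kernel smoothers is harder to analyse, since even its convergence needs proof. For two predictors, see Opsomer & Ruppert (1997) and Xia (2009). The argument of Wu & Stefanski (2015) draws on the expansions of Opsomer & Ruppert (1999) and Fan & Jiang (2005).

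The data are $n$ independent copies of $(X,Y)$, where $X=(X_1,\ldots,X_D)^{\mathrm T}$ and

$$Y=\alpha+\sum_{d=1}^D m_d(X_d)+\varepsilon,\qquad E\{m_d(X_d)\}=0.$$

Both $D$ and $M$ are fixed. Let $\mathscr B_k$ contain those $d$ for which $m_d$ is not a polynomial of degree at most $k$. Put $\mathscr B_{-1}=\{1,\ldots,D\}$ and $\mathscr A_k=\mathscr B_{k-1}\setminus\mathscr B_k$. Theorem 1 of Wu & Stefanski (2015) asserts that their estimators satisfy

$$\operatorname{pr}\big(\hat{\mathscr A}_k=\mathscr A_k\text{ for }k=0,\ldots,M,\ \hat{\mathscr B}_M=\mathscr B_M\big)\to1\tag{1}$$

under regularity conditions, whenever the tuning parameters obey $\tau_k\to\infty$ and $\tau_k^{2k+3}/n\to0$.

We set out to simplify the proof of this theorem, but it cannot be proved at full strength: § 5 gives three counterexamples. We know of no earlier counterexample or alternative proof. We prove instead a one-sided version for the original procedure, and all of (1) for two modifications, one of which requires pairwise independent predictors. Remark 1 lists the conditions that we add. These positive results use no asymptotic expansion and no earlier result on backfitting.

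Several ingredients are known. Viewing backfitting as alternating projection is due to Breiman & Friedman (1985) and Buja et al. (1989). Mammen et al. (1999) treat smooth backfitting as a perturbation of the population iteration. Norms combining size and roughness appear in Meier et al. (2009). Huang & Yang (2004) and Wahl (2014) select additive components by comparing penalized least-squares criteria.

## 2. Backfitting algorithm

Fix a degree $k$ and a kernel $K$. Given values $u_1,\ldots,u_n$, let $S_du(x)$ be the intercept $a_0$ in the minimizer of

$$\sum_{i=1}^n\Big\{u_i-\sum_{j=0}^ka_j(X_{id}-x)^j\Big\}^2K\{\lambda_d(X_{id}-x)\}.$$

Here $\lambda_d\ge0$ is the inverse bandwidth. The smoother $S_d$ reproduces polynomials of degree at most $k$. When $\lambda_d=0$, it is the least-squares projection onto them.

We identify functions that differ by a constant, which accounts for the intercept and for centring. Writing $g=\sum_dg_d(X_d)$, backfitting starts from zero and cycles through the updates $g_d\leftarrow S_d(Y-g+g_d)$. A limit satisfies

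$$g_d=S_d(Y-g+g_d).\tag{2}$$

We write RSS for the sample variance of $Y-g$, with divisor $n$.

## 3. Automatic structure recovery

### 3·1. *The original procedure*

Start with $\hat{\mathscr B}_{-1}=\{1,\ldots,D\}$. At stage $k=0,\ldots,M$, the active set is $\mathscr D=\hat{\mathscr B}_{k-1}$. A *fit* is specified by inverse bandwidths $\lambda_d$ $(d\in\mathscr D)$ and by a polynomial $g_d$ of degree at most $j$ for each $d\in\hat{\mathscr A}_j$, $j<k$. Its active components are obtained by backfitting at degree $k$ with those polynomials held fixed. Choices for which backfitting is undefined or does not converge are discarded.

Profiling out the polynomials and then optimizing the bandwidths amounts to minimizing over fits. The procedure of Wu & Stefanski (2015) is therefore as follows.

*Fixed budget.* Minimize RSS subject to $\sum_d\lambda_d=\tau_k$.

The stage returns $\hat{\mathscr B}_k=\{d\in\mathscr D:\hat\lambda_d>0\}$ and $\hat{\mathscr A}_k=\mathscr D\setminus\hat{\mathscr B}_k$.

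### 3·2. *Two modifications*

*Tuned budget.* Minimize $\mathrm{RSS}+\tau_k^{-1/2}\sum_d\lambda_d$ subject to $\sum_d\lambda_d\le\tau_k$.

This is the original optimization with its budget chosen from $[0,\tau_k]$ by a penalized criterion.

*Count penalty.* Minimize $\mathrm{RSS}+\tau_k^{-1/2}\#\{d:\lambda_d>0\}$ subject to $\sum_d\lambda_d\le\tau_k$.

The count is the case $\gamma=0$ of the penalties $\sum_d\lambda_d^\gamma$ suggested for further study by Wu & Stefanski (2015, § 9).

The estimated sets are defined as before, and all minima are global. For the fixed budget and the count penalty, any fit within $1/n$ of the infimum may be used. For the tuned budget, we show that the minimum is attained under our conditions, with probability tending to one.

## 4. Theoretical properties

We begin with the part of the original assertion that survives.

**Proposition 1.** *Let Conditions* A1–A6 *in the Appendix hold, and let $\tau_k\to\infty$ and $\tau_k^3/n\to0$ for $k=0,\ldots,M$. Then the fixed-budget procedure satisfies $\operatorname{pr}(\mathscr B_k\subseteq\hat{\mathscr B}_k\text{ for }k=0,\ldots,M)\to1$.*

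**Theorem 1.** *Under the assumptions of Proposition* 1, *conclusion* (1) *holds*

(a) *for the count penalty;*

(b) *for the tuned budget, if $X_1,\ldots,X_D$ are pairwise independent.*

**Remark 1.** Our rate, smoothness and moment requirements follow from those of Wu & Stefanski (2015). We add that $K\ge0$ with $K(0)>0$, that the supports are intervals, that $E(\varepsilon\mid X)=0$, and that the components are identifiable. Their conditions do not imply identifiability. They allow $X$ to be uniform on $\{x\in[-1,1]^3:x_1+x_2+x_3=0\}$, where taking every $m_d(t)=t$ or every $m_d=0$ gives the same data.

**Remark 2.** Theorem 1 concerns exact zeros of $\hat\lambda_d$. It needs no threshold of the kind discussed in Remark 1 of Wu & Stefanski (2015).

All proofs are in the Appendix.

## 5. Counterexamples

Let $K(z)=\tfrac34(1-z^2)_+$, and let $\varepsilon\sim N(0,1)$ be independent of $X$. Each model below satisfies both the hypotheses of the original theorem and Conditions A1–A6. Unspecified budgets may be any admissible sequences.

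**Model 1.** Take $D=M=1$, $X_1\sim\mathrm{Un}[-1,1]$ and $m_1(t)=t$.

**Model 2.** Take $D=2$ and $M=0$, with independent $X_1\sim\mathrm{Un}[0,1]$ and $X_2\sim\mathrm{Un}[0,2]$. Let $m_1(t)=\cos(\pi t)$, $m_2=0$ and $\tau_0=n^{2/9}$.

**Model 3.** Take $D=2$ and $M=1$, with $m_1(t)=t^3$ and $m_2(t)=t$. Let $X$ have density $\{1+\theta x_1\psi(x_2)\}/4$ on $[-1,1]^2$, where

$$\psi(t)=t+\kappa P_3(t),\qquad P_3(t)=(5t^3-3t)/2,\qquad 0<\kappa\le1,\quad 0<\theta\le1/4.$$

Let $\tau_1\to\infty$ with $\tau_1^{10}/n\to0$.

**Proposition 2.** *For the fixed-budget procedure, the probability in* (1) *tends to zero in Models* 1 *and* 2, *and in Model* 3 *for suitable fixed $\kappa$ and $\theta$. In Model* 3 *there is an $s_0>0$ such that this remains true when $\hat\lambda_d=0$ is replaced by $\hat\lambda_d\le s$, for any threshold $0\le s\le s_0$.*

Model 1 fails because the budget must be spent somewhere. The other two models have $\mathscr B_M\ne\emptyset$, and they locate the gap in the published argument, which compares $O_{\mathrm p}$ upper bounds as though they were exact expansions.

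In Model 2 the squared bias is much smaller than its bound, so it pays to fit noise. In Model 3 bias dominates, but its leading constant depends on the bandwidth of the linear component. Thus neither slower growth of the budgets nor a small threshold rescues the theorem.

## 6. Discussion

Model 3 resembles the failure of the lasso under correlated designs (Zou, 2006), and it occurs under arbitrarily weak dependence. The count penalty avoids it by charging a fixed amount for each nonzero inverse bandwidth, at the price of a combinatorial optimization.

We have not determined when fixed budgets are consistent if the predictors are independent, $\mathscr B_M\neq\emptyset$ and the budgets grow slowly. Our results also do not cover local minima found by coordinate descent, or the finite-sample choice of penalty weight.

## Appendix

**Condition A1.** The kernel is nonnegative and Lipschitz, has bounded support, and satisfies $K(0)>0$.

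**Condition A2.** The support of $X_d$ is a compact interval $I_d$, on which its density $f_d$ is positive and Lipschitz.

**Condition A3.** Each pair $(X_d,X_j)$, $d\ne j$, has a bounded density $f_{dj}$.

**Condition A4.** Each $m_d$ is Lipschitz.

**Condition A5.** The error satisfies $E(\varepsilon\mid X)=0$ and $E(\varepsilon^2)=\sigma^2<\infty$.

**Condition A6.** If a sum $\sum_du_d(X_d)$ of square-integrable terms is almost surely constant, then so is each term.

### *Notation*

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote covariance and standard deviation. A subscript $n$ gives their sample versions, and $E_n$ is the sample mean. Population quantities refer to a new observation, with any data-dependent function held fixed. The Lebesgue $L^2$ norm is $\|\cdot\|_2$.

Fix a stage $k$ and put $\tau=\tau_k$. Since $\tau^3/n\to0$, we can choose a deterministic sequence $\eta$ with

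$$\tau n^{-1/2}=o(\eta),\qquad\eta=o(\tau^{-1/2}).$$

Positive constants $c,C$ may change from line to line. They, and all $o(1)$ terms, are uniform over inverse bandwidths in $[0,\tau]$. Throughout, $n$ is sufficiently large.

Conditions A2, A3 and A6 give

$$\sum_d\|u_d\|\le C\Big\|\sum_du_d(X_d)\Big\|.\tag{A1}$$

Indeed, $\|\sum_du_d\|^2$ is the quadratic form of the identity plus an operator with bounded kernels $f_{dj}/(f_df_j)$, which is compact. The sum is nonnegative and injective, so it is bounded below by the Fredholm alternative.

For $u=a\varepsilon+\sum_du_d(X_d)$ with absolutely continuous $u_d$, define

$$\|u\|_*=|a|+\sum_d\big(\|u_d\|+\tau^{-1}\|u_d'\|_2\big).$$

Call $u$ additive if $a=0$. Polynomials $q(X_d)$ of degree at most $M$ satisfy $\|q\|_*\le C\|q\|$.

**Lemma A1.** *With probability tending to one, $\|\varepsilon\|_n\le\sigma+1$ and, simultaneously for all $u$ and all additive $v$ of finite $*$-norm,*

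$$|\langle u,v\rangle_n-\langle u,v\rangle|\le\eta\|u\|_*\|v\|_*,\qquad|E_nv-Ev|\le\eta\|v\|_*.$$

*Proof.* By linearity it suffices to treat single components. Rescale each $I_d$ to $[0,1]$, and put $\phi_{dj}=\cos(\pi jX_d)$ and $w_j=(1+j^2/\tau^2)^{-1}$ for $j\ge1$. Then $\sum_jw_j\le C\tau$.

If $u=\sum_ja_j\phi_{dj}$, Bessel's inequality for $u$ and $u'$ gives $\sum_ja_j^2/w_j\le C\|u\|_*^2$. Hence, for $v$ a function of $X_{d'}$, the Cauchy–Schwarz inequality gives

$$|\langle u,v\rangle_n-\langle u,v\rangle|^2\le C\|u\|_*^2\|v\|_*^2\sum_{j,l}w_jw_l\big(\langle\phi_{dj},\phi_{d'l}\rangle_n-\langle\phi_{dj},\phi_{d'l}\rangle\big)^2.$$

The last sum does not depend on $u$ or $v$, and its expectation is $O(\tau^2/n)=o(\eta^2)$. For $u=\varepsilon$, and for $E_nv-Ev$, the same argument gives a single sum with expectation $O(\tau/n)$. Markov's inequality and the law of large numbers finish the proof. ∎

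We work on this event from now on, so the remaining arguments for Proposition 1 and Theorem 1 are deterministic. In particular, $\|u\|_n\le C\|u\|_*$, and $\big|\|v\|_n-\|v\|\big|\le\eta^{1/2}\|v\|_*$ for additive $v$.

**Lemma A2.** *Let $S=S^\lambda$ be the smoother in $X_d$ with inverse bandwidth $\lambda\le\tau$, and put $L=\max(1,\lambda)$. Then $S$ is well defined, and:*

(a) $\|Su\|+L^{-1}\|(Su)'\|_2\le C\|u\|_n$, *and hence* $\|Su\|_*\le C\|u\|_n$;

(b) $\|Sp-p\|\le C\operatorname{Lip}(p)/L$ *for every Lipschitz function $p$ of $X_d$;*

(c) $\|Su\|\le C\|E(u\mid X_d)\|+C\eta L^{1/2}\|u\|_*$;

(d) *if $\lambda\le1$, then* (a) *and* (c) *hold for $S^\lambda-S^0$ with $C\lambda$ in place of $C$.*

*Proof.* For $x,t\in I_d$ put $z=L(t-x)$ and $V(z)=(1,z,\ldots,z^k)^{\mathrm T}$. Let $G(x)$ be the average of $LV(z)V(z)^{\mathrm T}K(\lambda z/L)$ over $t=X_{1d},\ldots,X_{nd}$. When $G(x)$ is invertible,

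$$Su(x)=E_n\{W(x,X_d)u\},\qquad W(x,t)=LV(0)^{\mathrm T}G(x)^{-1}V(z)K(\lambda z/L).$$

Put $\omega(x,t)=L\,1(|z|\le R)$, where $R$ exceeds the length of $I_d$ and $[-R,R]$ contains the support of $K$.

As functions of $t$, the entries averaged in $G(x)$ have $*$-norm at most $CL^{1/2}$, as does the majorant $L(R+1-|z|)_+$ of $\omega$. Their sample means are therefore within $C\eta\tau^{1/2}=o(1)$ of their expectations. This gives $E_n\omega(x,X_d)\le C$. It also shows that the eigenvalues of $G(x)$ are at least $c$, because

$$EG(x)=\int_{L(I_d-x)}V(z)V(z)^{\mathrm T}K(\lambda z/L)f_d(x+z/L)\,dz$$

and the range of integration contains $[0,c]$ or $[-c,0]$, on which $K(\lambda z/L)\ge K(0)/2$. The entries of $G'$ are bounded by $CLE_n\omega\le CL$. Thus $W$ is Lipschitz and, with derivatives taken almost everywhere,

$$|W|+L^{-1}|\partial_xW|+L^{-1}|\partial_tW|\le C\omega.\tag{A2}$$

In particular, $W(x,\cdot)$ and $W(\cdot,t)$ have $*$-norm at most $CL^{1/2}$.

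For (a), take $E_nu=0$. By (A2) and the Cauchy–Schwarz inequality,

$$|Su(x)|^2+L^{-2}|(Su)'(x)|^2\le CE_n\{\omega(x,X_d)u^2\},$$

and we integrate over $x$. Part (b) follows from (A2) and $E_nW(x,X_d)=1$.

For (c), put $q=E(u\mid X_d)-Eu$. By Lemma A1,

$$Su(x)-E_nu=\langle u,W(x,\cdot)\rangle_n=E\{W(x,X_d)q\}+O(\eta L^{1/2}\|u\|_*).$$

The square of the first term on the right is at most $CE\{\omega(x,X_d)q^2\}$, and we again integrate over $x$.

For (d), $L=1$, and $K(\lambda z)-K(0)$ has supremum and Lipschitz constant at most $C\lambda$ on $[-R,R]$. Since $G_\lambda^{-1}-G_0^{-1}=G_\lambda^{-1}(G_0-G_\lambda)G_0^{-1}$, the kernel $W_\lambda-W_0$ satisfies (A2) with $C\lambda$ in place of $C$. The proofs of (a) and (c) then apply to it. ∎

**Lemma A3.** *For $d\in\mathscr D$, let $S_d$ take values in a closed subspace $H_d$ of the square-integrable functions of $X_d$, with orthogonal projection $\Pi_d$. Suppose that*

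$$\|(S_d-\Pi_d)u\|\le\delta\|u\|_*\quad\text{for every function }u\text{ of }X_j,\ j\ne d.\tag{A3}$$

*Let $b_d\in H_d$ have finite $*$-norm, and write $e=\sum_{d\in\mathscr D}e_d$. If $\delta$ is below a positive constant, the cyclic updates $e_d\leftarrow b_d-S_d(e-e_d)$ converge to the unique solution of*

$$e_d+S_d(e-e_d)=b_d\qquad(d\in\mathscr D).\tag{A4}$$

*In particular, backfitting converges. The solution satisfies*

$$\|e\|_*\le C\sum_d\|b_d\|_*,\qquad\|e\|\le C\sum_d\big(\|b_d\|+\delta\|b_d\|_*\big).$$

*Proof.* For $e_d\in H_d$ we have $\|e\|^2=\sum_d\langle e_d,\Pi_de\rangle$, so (A1) gives

$$\|e\|\le C\max_d\|\Pi_de\|.\tag{A5}$$

Let $T$ be one cycle of updates with every $b_d=0$, and let $U$ be the same cycle with $\Pi_d$ in place of $S_d$. The $d$th step of $U$ subtracts $\Delta_d=\Pi_d(e-\sum_{j<d}\Delta_j)$. Hence $\|\Pi_de\|\le\sum_j\|\Delta_j\|$, while $\|Ue\|^2=\|e\|^2-\sum_j\|\Delta_j\|^2$. By (A5), $\|Ue\|\le(1-c)\|e\|$.

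Applying Lemma A2(a) and (A3) at each step of the cycle, and then (A1), gives

$$\|Te\|_*\le C\|e\|+C\eta^{1/2}\|e\|_*,\qquad\|Te-Ue\|\le C\delta\|e\|_*.$$

With these constants put $a=c/(2C)$. For small $\delta$ and $\eta$,

$$\|Te\|+a\|Te\|_*\le(1-c/2)\big(\|e\|+a\|e\|_*\big).$$

Thus $T$ is a contraction in a complete norm equivalent to $\|\cdot\|_*$. Restoring the $b_d$ adds to each cycle a fixed term of $*$-norm at most $C\sum_d\|b_d\|_*$. This proves convergence, uniqueness and the first bound. The second follows from (A5) and $\Pi_de=b_d-(S_d-\Pi_d)(e-e_d)$. ∎

**Lemma A4.** *Inequality* (A3) *holds with $\delta=o(1)$ in each of the following cases.*

(a) *The predictors are pairwise independent, and $\Pi_d=E(\cdot\mid X_d)$.*

(b) *Each $\lambda_d$ lies in $\{0\}\cup[\tau^{1/3},\tau]$. Here $H_d$ consists of the polynomials of degree at most $k$ if $\lambda_d=0$, and $\Pi_d=E(\cdot\mid X_d)$ otherwise.*

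*Proof.* Part (a) is immediate from Lemma A2(c).

In (b), suppose first that $\lambda_d=0$, and put $q=(S_d-\Pi_d)u\in H_d$. Then $\langle q,S_du-u\rangle=\|q\|^2$, whereas $\langle q,S_du-u\rangle_n=0$. Lemmas A1 and A2(a) give $\|q\|\le C\eta\|u\|_*$.

Suppose next that $\lambda_d\ge\tau^{1/3}$, and take $Eu=0$. Given $\xi>0$, choose a polynomial $Q$ within $\xi$ of $f_{dj}/(f_df_j)$ in $L^2(f_d\otimes f_j)$. Then $p(x)=E\{Q(x,X_j)u\}$ satisfies $\|p-\Pi_du\|\le\xi\|u\|$ and $\operatorname{Lip}(p)\le C_\xi\|u\|$. By Lemma A2(b) and (c),

$$\|(S_d-\Pi_d)u\|\le\|S_d(u-p)\|+\|S_dp-p\|+\|p-\Pi_du\|\le\{C\xi+C_\xi\,o(1)\}\|u\|_*.$$

Let $n\to\infty$ and then $\xi\to0$. ∎

Write $m=\sum_dm_d(X_d)$. Whenever $\|g\|_*=O(1)$, Lemma A1 gives

$$\mathrm{RSS}=\|\varepsilon\|_n^2+\|g-m\|^2+O(\eta).\tag{A6}$$

**Proposition A1.** *Suppose that $\mathscr B_j\subseteq\hat{\mathscr B}_j$ for all $j<k$. Then the following hold at stage $k$.*

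(a) *Every fit with $\max_d\lambda_d\le\tau$ and $\mathrm{RSS}\le\|\varepsilon\|_n^2+o(1)$ has $\|g\|_*\le C$, and has $\lambda_d>0$ for all $d\in\mathscr B_k$.*

(b) *There is a fit with $\lambda_d=\tau/\#\mathscr D$ for all $d\in\mathscr D$ and $\mathrm{RSS}=\|\varepsilon\|_n^2+o(1)$.*

(c) *There is a fit with $\lambda_d=\tau^{1/3}1(d\in\mathscr B_k)$ and $\mathrm{RSS}=\|\varepsilon\|_n^2+o(\tau^{-1/2})$.*

*Proof.* The hypothesis implies that $\mathscr B_k\subseteq\mathscr D$ and that $g_d=m_d$ is an allowed choice for every $d\notin\mathscr D$.

In (a), both $\|Y-g\|_n$ and $\|g\|_n$ are bounded. For active $d$, equation (2) and Lemma A2(a) give

$$\|g_d\|_*\le C+C\|g_d\|_n\le C+C\|g_d\|+o(1)\|g_d\|_*.$$

The final bound also holds for inactive components, which are polynomials. Summing and using (A1),

$$\|g\|_*\le C+C\|g\|+o(1)\|g\|_*\le C+C\|g\|_n+o(1)\|g\|_*.$$

The left-hand side is finite, so it is at most $C$. Now (A6) and (A1) give $\|g_d-m_d\|=o(1)$ for every $d$. If $\lambda_d=0$, then $g_d$ is a polynomial of degree at most $k$. For $d\in\mathscr B_k$ this is impossible, since $m_d$ is at a fixed positive distance from those polynomials.

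In (b) and (c), take $g_d=m_d$ for $d\notin\mathscr D$. Backfitting converges by Lemmas A3 and A4(b). By (2), the error $e=g-m$ solves (A4) with

$$b_d=S_d\varepsilon+(S_dm_d-m_d),\tag{A7}$$

where the bracket vanishes if $d\notin\mathscr B_k$.

In (b), Lemma A2 gives $\|b_d\|=o(1)$ and $\|b_d\|_*\le C$. Hence $\|e\|=o(1)$ and $\|e\|_*\le C$. In (c), it gives $\|b_d\|\le C(\eta\tau^{1/6}+\tau^{-1/3})$ and $\|b_d'\|_2\le C\tau^{1/3}$. Hence $\|e\|_*\le C\tau^{-1/3}$. Both claims now follow from (A6). ∎

### Proof of Proposition 1

Intersect the events of Lemma A1 over the $M+1$ stages and use induction on $k$. By Proposition A1(b), the selected fit has $\mathrm{RSS}\le\|\varepsilon\|_n^2+o(1)$. Part (a) then gives $\mathscr B_k\subseteq\hat{\mathscr B}_k$. ∎

### Proof of Theorem 1

It suffices to show by induction that $\hat{\mathscr B}_k=\mathscr B_k$. Under either criterion, the fit in Proposition A1(c) is feasible and has penalty $o(1)$. So Proposition A1(a) applies to the selected fit $\hat g$. Thus $\mathscr B_k\subseteq\hat{\mathscr B}_k$ and $\|\hat g\|_*\le C$, and (A6) gives $\mathrm{RSS}(\hat g)\ge\|\varepsilon\|_n^2-C\eta$.

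(a) Comparing the two values of the criterion gives

$$\tau^{-1/2}\big(\#\hat{\mathscr B}_k-\#\mathscr B_k\big)\le o(\tau^{-1/2}).$$

Hence $\hat{\mathscr B}_k=\mathscr B_k$.

(b) By Lemmas A3 and A4(a), every feasible choice gives a fit. Its fitted values solve a nonsingular linear system that is continuous in the inverse bandwidths and polynomial coefficients. Proposition A1(a) bounds the coefficients of near-minimizers, so the minimum is attained.

Put $s=\sum_{d\in\mathscr D\setminus\mathscr B_k}\hat\lambda_d$. Comparison with the fit in Proposition A1(c) gives $\tau^{-1/2}s=o(1)$. Set these inverse bandwidths to zero, keep the others and the inactive polynomials, and call the resulting smoothers and fit $\tilde S_d$ and $\tilde g$. Subtracting the two versions of (2) shows that $e=\hat g-\tilde g$ solves (A4) for the smoothers $\tilde S_d$, with

$$b_d=(\hat S_d-\tilde S_d)(Y-\hat g+\hat g_d).$$

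For $d\in\mathscr B_k$ this is zero. For $d\in\mathscr D\setminus\mathscr B_k$, both smoothers reproduce $m_d$, so $b_d=(\hat S_d-\tilde S_d)u$ with $u=\varepsilon+\sum_{j\ne d}(m_j-\hat g_j)$. Here $\|u\|_*\le C$, and $E(u\mid X_d)$ is constant by pairwise independence. Therefore

$$\|b_d\|_*\le C(\eta+\tau^{-1})\hat\lambda_d.$$

This follows from Lemma A2(d) if $\hat\lambda_d\le1$, and otherwise from Lemma A2(a) and (c) applied to each smoother.

Lemma A3 now gives $\|e\|_*\le o(\tau^{-1/2})s=o(1)$. So passing from $\hat g$ to $\tilde g$ raises RSS by at most $C\|e\|_*\le o(\tau^{-1/2})s$, and lowers the penalty by $\tau^{-1/2}s$. Minimality forces $s=0$. ∎

### Proof of Proposition 2

*Model* 1. A positive fixed budget leaves some $\hat\lambda_d>0$ at every stage. Thus $\hat{\mathscr B}_M\ne\emptyset=\mathscr B_M$.

*Model* 2. Correct recovery requires $\hat\lambda=(\tau,0)$. We compare this point with $(\tau/2,\tau/2)$. Backfitting converges at both by Lemmas A3 and A4(a). As $\tau^4/n\to0$, we may take $\eta=o(1/\tau)$.

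Regard $S_d$ as an $n\times n$ matrix, let $J$ be the centring matrix, and put $T_d=JS_d=T_dJ$. The $T_d$ have bounded operator norm, and $T_2=0$ if $\lambda_2=0$. Write $|\cdot|$ for Euclidean length and $\|\cdot\|_F$ for the Frobenius norm.

The interval $I_d$ has length $d$. When $\lambda_d>0$, we have $G(x)=1/d+o(1)$ except within $1/\lambda_d$ of its ends, a region containing a fraction $O(1/\tau)$ of the sample. Also, $S_d$ has unit row sums and bounded column sums, so centring changes its trace and squared Frobenius norm by $O(1)$. Since $K(0)=3/4$ and $\int K^2=3/5$, Lemma A1 and (A2) give

$$\operatorname{tr}T_d=\tfrac34d\lambda_d+o(\tau),\qquad\|T_d\|_F^2=\tfrac35d\lambda_d+o(\tau).$$

Each entry of $S_1JS_2$, $S_2JS_1$ and $S_1^{\mathrm T}JS_2$ is $1/n$ times the sample covariance of a function of $X_1$ and a function of $X_2$, both of $*$-norm $O(\tau^{1/2})$. By independence, these entries are $O(\eta\tau/n)=o(1/n)$. Hence $T_1T_2$, $T_2T_1$ and $T_1^{\mathrm T}T_2$ have trace and Frobenius norm $o(1)$. So does $N=(I-T_1T_2)^{-1}-I$.

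Solving (2) gives the residual vector $(J-H)Y$, where

$$J-H=(I-T_2)(I+N)(I-T_1)J.$$

On expanding, $H-T_1-T_2$ has Frobenius norm $o(1)$ and trace $o(\tau^{1/2})$. Given the predictors, $|J\varepsilon|^2-|(J-H)\varepsilon|^2$ is therefore a Gaussian quadratic form with variance $O(\tau)$ and mean

$$2\operatorname{tr}H-\|H\|_F^2=\tfrac9{10}(\lambda_1+2\lambda_2)+o(\tau).$$

For the signal, $G(x)(S_1m_1-m_1)(x)$ is the sample mean of the function

$$t\mapsto\lambda_1K\{\lambda_1(t-x)\}\{m_1(t)-m_1(x)\}.$$

Its expectation is $O(\tau^{-2})$ uniformly in $x$, by symmetry of $K$ in the interior and by $m_1'(0)=m_1'(1)=0$ near the ends. Its supremum and total variation are $O(1)$. Integration by parts bounds the sampling error by a constant times the Kolmogorov distance between the empirical and true distributions of $X_1$, which is $O_{\mathrm p}(n^{-1/2})$. Hence

$$|(J-H)m|^2=O_{\mathrm p}(n\tau^{-4}+1)=o_{\mathrm p}(\tau).$$

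The cross term between signal and noise has conditional mean zero and variance $o_{\mathrm p}(\tau)$. At both points, then,

$$n\,\mathrm{RSS}=|J\varepsilon|^2-\tfrac9{10}(\lambda_1+2\lambda_2)+o_{\mathrm p}(\tau).$$

This is smaller at $(\tau/2,\tau/2)$ by $9\tau/20+o_{\mathrm p}(\tau)$, so $\operatorname{pr}\{\hat\lambda=(\tau,0)\}\to0$.

*Model* 3. Recovery has already failed unless both predictors are active at stage 1, so consider that stage with $\mathscr D=\{1,2\}$. Take $\eta=o(\tau^{-4})$. All estimates below are uniform over $\lambda_2\in[0,1/2]$, with $\lambda_1=\tau-\lambda_2$.

Both marginals are uniform. With $\Pi_d=E(\cdot\mid X_d)$, we have, modulo constants,

$$\Pi_1u(X_2)=\theta\langle\psi,u\rangle X_1,\qquad\Pi_2u(X_1)=\theta\langle X_1,u\rangle\psi(X_2).$$

The joint density is at least half the product of the marginals, so the constant in (A1), and those derived from it, can be chosen independently of $\theta$. By Lemma A2(c), inequality (A3) holds with $\delta=C\theta+o(1)$. For small $\theta$, backfitting therefore converges, and $e=g-m$ solves (A4) with right-hand side (A7) and $\|e\|_*\le C$.

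Expand $t^3-x^3=3x^2(t-x)+3x(t-x)^2+(t-x)^3$. Local linear smoothing annihilates the first term. By (A2), $\tau^2(S_1m_1-m_1)(x)$ is bounded. By Lemma A1 and $\int z^2K(z)\,dz=1/5$, it equals $3x/5+o(1)$ for $|x|\le1-1/\lambda_1$.

Lemma A2(c) allows us to drop $S_d\varepsilon$ from (A4) and to replace $S_de_j$ by $S_d\Pi_de_j$ for $j\ne d$, with error $o(\tau^{-2})$. Since $S_1$ reproduces the linear function $\Pi_1e_2$, we obtain, in the norm $\|\cdot\|$,

$$\tau^2\Pi_1e=\tfrac35X_1+o(1),\qquad\tau^2e_2=-\theta aS_2\psi+o(1),\qquad a=\tau^2\langle X_1,e_1\rangle.$$

Taking the covariance of the first equation with $X_1$ gives $a\{1-\theta^2\langle\psi,S_2\psi\rangle/3\}=1/5+o(1)$. Thus $a=1/5+O(\theta^2)+o(1)$. Using (A6) and the identity $\|e\|^2=\|\Pi_1e\|^2+\|e_2\|^2-\|\Pi_1e_2\|^2$,

$$\tau^4\big(\mathrm{RSS}-\|\varepsilon\|_n^2\big)=\frac3{25}+\frac{\theta^2}{25}\|S_2\psi\|^2+O(\theta^4)+o(1).\tag{A8}$$

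It remains to compare values of $\|S_2\psi\|^2$. The Legendre polynomial $P_3$ is orthogonal to all quadratics. So at $\lambda_2=0$ the function $S_2\psi(x)$ converges uniformly to $x$. Lemma A2(d) then gives

$$\|S_2\psi\|^2\ge1/3-C\lambda_2-o(1).$$

At $\lambda_2=1/2$, the weight at $x$ is proportional to the quadratic $1-(t-x)^2/4$ on all of $[-1,1]$. Under this weight, $t$ has mean $\bar t_x=2x/(11-3x^2)$ and $P_3$ has mean zero. The weighted regression slope of $P_3$ on $t$ has the sign of $-\int_{-1}^1t^3P_3(t)\,dt$, which is negative. Thus $S_2P_3(x)$ converges uniformly to a function $r(x)$ equal to a negative slope times $x-\bar t_x$.

As $|\bar t_x|\le|x|/4$, we have $xr(x)<0$ for $x\ne0$. We can therefore fix $\kappa$ so small that, at $\lambda_2=1/2$,

$$\|S_2\psi\|^2\to\tfrac13+2\kappa\langle X_2,r\rangle+\kappa^2\|r\|^2=\tfrac13-2\beta,\qquad\beta>0.$$

Choose $s_0\in(0,1/2)$ so that $\|S_2\psi\|^2\ge1/3-\beta-o(1)$ whenever $\lambda_2\le s_0$. Then fix $\theta$ so small that the $O(\theta^4)$ term in (A8) is at most $\beta\theta^2/100$ in absolute value. By (A8), the RSS at every $\lambda_2\le s_0$ exceeds that at $\lambda_2=1/2$ by at least $\{\beta\theta^2/50-o(1)\}\tau^{-4}$.

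Hence, with probability tending to one, either stage 0 errs or $\hat\lambda_2>s_0$ at stage 1, although $m_2$ is linear. ∎

## References

Breiman L, Friedman JH. Estimating optimal transformations for multiple regression and correlation. J. Am. Statist. Assoc. 1985; 80:580–98.

Buja A, Hastie TJ, Tibshirani RJ. Linear smoothers and additive models. Ann. Statist. 1989; 17:453–510.

Fan J, Jiang J. Nonparametric inferences for additive models. J. Am. Statist. Assoc. 2005; 100:890–907.

Huang J, Wei F, Ma S. Semiparametric regression pursuit. Statist. Sinica. 2012; 22:1403–26.

Huang JZ, Yang L. Identification of non-linear additive autoregressive models. J. R. Statist. Soc. B. 2004; 66:463–77.

Mammen E, Linton O, Nielsen JP. The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. Ann. Statist. 1999; 27:1443–90.

Manage S, Wang YS, Wells MT. Nonparametric regression via tree-guided feature aggregation. 2026; arXiv:2605.26653.

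Meier L, van de Geer S, Bühlmann P. High-dimensional additive modeling. Ann. Statist. 2009; 37:3779–821.

Opsomer JD, Ruppert D. Fitting a bivariate additive model by local polynomial regression. Ann. Statist. 1997; 25:186–211.

Opsomer JD, Ruppert D. A root-*n* consistent backfitting estimator for semiparametric additive modeling. J. Comp. Graph. Statist. 1999; 8:715–32.

Stefanski LA, Wu Y, White K. Variable selection in nonparametric classification via measurement error model selection likelihoods. J. Am. Statist. Assoc. 2014; 109:574–89.

Wahl M. Variable selection in high-dimensional additive models based on norms of projections. 2014; arXiv:1406.0052.

Wu Y, Stefanski LA. Automatic structure recovery for additive models. Biometrika. 2015; 102:381–95.

Xia Y. A note on the backfitting estimation of additive models. 2009; arXiv:0903.3470.

Zhang HH, Cheng G, Liu Y. Linear or nonlinear? Automatic structure discovery for partially linear models. J. Am. Statist. Assoc. 2011; 106:1099–112.

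Zou H. The adaptive lasso and its oracle properties. J. Am. Statist. Assoc. 2006; 101:1418–29.
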